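# The Price of Never Slowing Down in Asynchronous SGD with Arbitrarily Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study asynchronous minimization of an $L$-smooth average of $n$ nonconvex local functions, each of which is only $\Lambda$-smooth for some $\Lambda\ge L$. Synchronous SGD is indifferent to $\Lambda$. Wang et al. (2024) state a guarantee for dual-delayed asynchronous SGD (DuDe-ASGD) that is also free of $\Lambda$. We show that no steadily moving method has such a guarantee, and we determine what is possible instead.

Consider $T$ iterations of a regular schedule with delays of order $\tau$, initial gap $\Delta$ and noise variance $\sigma^2$. Among methods that slow down at most $m$ times on a linear objective, the minimax squared gradient norm is, up to constants and truncation at $L\Delta$,
$$\sqrt{\frac{L\Delta\sigma^2\tau}{nT}}+\frac{L\Delta\tau}{T}+\min\Big\{\frac{L\Delta}{m},\frac{\Lambda\Delta\tau}{T}\Big\}.$$
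Thus a method either pays for $\Lambda$ in full or slows down as often as synchronous SGD synchronizes. We also find the exact rate of DuDe-ASGD over all nonincreasing stepsizes. It contains a further term $(\Lambda\Delta\sigma\tau/(\sqrt nT))^{2/3}$, which server momentum removes. Finally, when $\Lambda\gg L$, every deterministic algorithm reaching accuracy $\epsilon$ must bring most workers within distance $O(\sqrt\epsilon/\Lambda)$ of one another at $\Omega(L\Delta/\epsilon)$ separate places.

## 1 Introduction

Synchronous SGD evaluates all local gradients at one common model. Differences between the local functions then cancel exactly, and only their average affects convergence. The cost is that every update waits for the slowest worker.

Asynchronous SGD (ASGD) removes the wait, but it loses the cancellation. DuDe-ASGD (Wang et al., 2024) restores much of it by averaging the latest gradient of every worker. Its iterates are unchanged if arbitrary linear functions summing to zero are added to the local objectives. Its convergence theorem goes further: it assumes smoothness only of the average, so the local functions may also differ arbitrarily in curvature.

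The proof of that theorem, however, applies the smoothness bound to each local function. Later analyses assume some form of local smoothness explicitly. This leaves open whether the assumption is needed, what it costs, and whether a better asynchronous method could avoid it.

### 1.1 Our Contributions

1. We determine the minimax trade-off between convergence and the number of times a method slows down (Theorem 1). The dependence on $\Lambda$ is forced by a noiseless two-dimensional example that works for every fixed arrival schedule. In particular, the theorem of Wang et al. (2024) is false under its stated assumptions.

2. We determine the exact worst-case rate of DuDe-ASGD (Theorem 2). The leading term claimed by Wang et al. is correct and optimal, even with the global constant $L$. The transient phase is longer than claimed by a factor $(\Lambda/L)^4$. Momentum reduces this factor to $(\Lambda/L)^2$, which is optimal for steadily moving methods.

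3. We prove that approximate synchronization is necessary for every deterministic algorithm, even with function values and an arbitrarily large query budget (Theorem 3).

## 2 Problem Setup and Prior Art

The goal is to find a stationary point of
$$F(w)=\frac1n\sum_{i=1}^nF_i(w),\qquad w\in\mathbb R^p,\quad n\ge2,$$
starting from $w^0=0$. Worker $i$ can compute stochastic gradients of $F_i$.

We use the protocol of Wang et al. (2024). In iteration 1, every worker delivers a stochastic gradient at $w^0$, and the server broadcasts $w^1$. In iteration $t\ge2$, worker $j_t$ delivers a stochastic gradient at the last model it received. The server then forms $w^t$ and sends it to $j_t$.

The *schedule* $(j_t)$ is fixed in advance. A *method* is any rule for forming $w^t$ from the gradients received so far. It may depend on the schedule and on the problem parameters. Its error is
$$\mathcal E=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w^{t-1})\|^2 .$$

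Let $G_i^t$ be the latest gradient from worker $i$ in iteration $t$, and let $w^{t-\tau_i(t)}$ be the model at which it was computed. Put $\tau_i=\max_t\tau_i(t)$, $\bar\tau=\frac1n\sum_i\tau_i$ and $\tau_{\max}=\max_i\tau_i$. Each gradient of worker $i$ remains its latest one for at most $\tau_i$ iterations.

Wang et al. (2024) state that DuDe-ASGD has $\mathcal E=O(\sqrt{L\Delta\sigma^2\tau_{\max}/(nT)})$ once $T\ge1024L\Delta n\tau_{\max}/\sigma^2$. A later version (Wang et al., 2025) assumes that each $F_i$ is smooth. Tyurin and Richtárik (2023) show that the synchronous Malenia SGD has optimal time complexity, using only the smoothness of $F$.

Two recent works are closest to ours. Ringleader ASGD (Maranjyan and Richtárik, 2025) matches Malenia SGD asynchronously, but with $L$ replaced by a constant between $L$ and $\Lambda$. Its optimality is conditional on that constant being $O(L)$. Rescaled ASGD (Mahran et al., 2026) confines $\Lambda$ to lower-order terms, assuming bounded heterogeneity and computation times that divide one another. We know of no earlier lower bound showing that such dependence on $\Lambda$ is necessary for a general class of asynchronous methods. Appendix A credits the techniques we use.

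## 3 Methods That Rarely Slow Down

DuDe-ASGD with server momentum is the iteration
$$g^t=\frac1n\sum_{i=1}^nG_i^t,\qquad d^t=(1-\beta)d^{t-1}+\beta g^t,\qquad w^t=w^{t-1}-\eta_td^t,\tag{1}$$
with $d^0=0$. The original algorithm is the case $\beta=1$.

A restriction on methods is needed to separate asynchrony from synchrony, because a server can simulate synchronous SGD by freezing its model. We therefore count how often the model slows down.

**Definition.** A nonnegative sequence $(\ell_t)$ *slows down at most $m$ times* if there are no level $\ell>0$ and times $t_0<s_0<\dots<t_m<s_m$ with $\ell_{t_k}\ge2\ell$ and $\ell_{s_k}<\ell$ for all $k$. For $m\ge1$, a method belongs to $\mathcal M_m$ if the following holds for every $G>0$. When all delivered gradients equal $-Ge_1$, its steps are deterministic and have the form $w^t-w^{t-1}=\ell_te_1$, where $(\ell_t)$ is nonnegative and slows down at most $m$ times.

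Nothing is required on any other input, so these methods may be nonlinear, adaptive and unlimited in memory.

- The class $\mathcal M_1$ contains vanilla ASGD and DuDe-ASGD with constant, decaying, or warm-up-then-decay stepsizes, as well as their clipped and normalized versions.
- It also contains (1) with constant $\eta$ and $\beta\in(0,1]$.
- Synchronous SGD with $m$ updates belongs to $\mathcal M_m$.

Our matching bounds concern the *regular schedules* $\mathcal S_q$, defined for $n\ge8$ and integers $q\ge1$. In $\mathcal S_1$, all workers report in cyclic order, as in Corollary 1 of Wang et al. (2024). For $q\ge2$, workers $1,\dots,n-1$ report in cyclic order at iterations $1+q,1+2q,\dots$, and worker $n$ reports at all other iterations. We write $\tau=qn$, so that $\tau_{\max}\le2\tau$.

## 4 Theoretical Analysis

Fix $\Lambda\ge L>0$, $\Delta>0$ and $\sigma\ge0$. An *instance* is a problem, in any dimension, that satisfies the following assumptions.

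**Assumption 1.** $F(0)-\inf F\le\Delta$.

**Assumption 2.** $F$ is $L$-smooth, and each $F_i$ is $\Lambda$-smooth.

**Assumption 3.** Each stochastic gradient uses a fresh independent sample, is unbiased, and has variance at most $\sigma^2$.

The letters $c,C$ denote positive absolute constants. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. All proofs not given here are in Appendix B.

### 4.1 Convergence Rates and Their Limits

We begin with upper bounds. The step taken $k$ iterations ago has been missed by exactly those workers with $\tau_i(t)>k$. This suggests measuring staleness by
$$\Gamma=\sum_{k\ge1}\Gamma_k,\qquad \Gamma_k=\max_t\ \operatorname{Lip}\Big(\frac1n\sum_{i:\,\tau_i(t)>k}\nabla F_i\Big).$$
Assumption 2 gives $\Gamma\le\Lambda\bar\tau$.

**Proposition 1.** *Consider any schedule and a constant stepsize $0<\eta\le1/(4\max\{L,\Gamma\})$. DuDe-ASGD satisfies*
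$$\mathcal E\lesssim\frac{\Delta}{\eta T}+\frac{L\eta\bar\tau\sigma^2}{n}+\frac{\Gamma^2\eta^2\sigma^2}{n}.$$
*With momentum parameter $\beta=4L\eta$, the same bound holds without the last term.*

The obstacle to improving these bounds is geometric. A moving model is evaluated by different workers at different points. Each worker's gradient can then be altered at its own query points, with the absent workers compensating. We use this freedom to make a bounded-below objective look exactly linear.

**Theorem 1.**

*(a) Consider any schedule and an integer $\kappa\ge1$ such that any $\kappa$ consecutive iterations $t\ge2$ involve at most $n/2$ workers. (The choice $\kappa=\lfloor n/2\rfloor$ is always valid.) For every method in $\mathcal M_m$, there is a noiseless instance on $\mathbb R^2$ with*
$$\min_{0\le t\le T}\|\nabla F(w^t)\|^2\gtrsim\min\Big\{L\Delta,\ \frac{L\Delta\kappa}{T}+\min\Big\{\frac{L\Delta}{m},\frac{\Lambda\Delta\kappa}{T}\Big\}\Big\}.$$

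*(b) On every regular schedule,*
$$\inf_{\mathcal M_m}\ \sup_{\rm instances}\mathcal E\asymp\min\Big\{L\Delta,\ \sqrt{\frac{L\Delta\sigma^2\tau}{nT}}+\frac{L\Delta\tau}{T}+\min\Big\{\frac{L\Delta}{m},\frac{\Lambda\Delta\tau}{T}\Big\}\Big\}.$$

To guarantee error $\epsilon\le cL\Delta$, a method therefore needs either $m\gtrsim L\Delta/\epsilon$ slowdowns or $T\gtrsim\Lambda\Delta\kappa/\epsilon$ iterations. Occasional synchronization gains nothing in order. Bounding the dissimilarity by $O(\sqrt{L\Delta})$ does not help either, because all local gradients in the example have norm $O(\sqrt{L\Delta})$.

DuDe-ASGD faces a second obstacle. Its own gradient noise keeps the workers' query points apart, even when the mean motion is slow.

**Theorem 2.** *On every regular schedule, DuDe-ASGD with deterministic nonincreasing stepsizes satisfies*
$$\inf_{\eta_1\ge\dots\ge\eta_T\ge0}\ \sup_{\rm instances}\mathcal E\asymp\min\Big\{L\Delta,\ \sqrt{\frac{L\Delta\sigma^2\tau}{nT}}+\Big(\frac{\Lambda\Delta\sigma\tau}{\sqrt n\,T}\Big)^{2/3}+\frac{\Lambda\Delta\tau}{T}\Big\}.$$
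*A constant stepsize attains this rate.*

The square-root term dominates the other two exactly when $T\gtrsim(\Lambda/L)^4L\Delta n\tau/\sigma^2$. For the optimal rate in $\mathcal M_1$, the exponent is 2 in place of 4.

**Corollary 1.** *Theorem 1 of Wang et al. (2024) fails under its stated assumptions, even for cyclic arrivals. It holds up to absolute constants if, in addition, every $F_i+\frac L2\|\cdot\|^2$ is convex.*

*Proof.* Fix $L,\Delta,n$ and $\sigma>0$. Apply Theorem 1(a) with cyclic arrivals, $m=1$ and $\Lambda=LT$. The instance satisfies their assumptions with $F^*=F(0)-\Delta$, and it has $\mathcal E\gtrsim L\Delta$. Their bound tends to zero as $T\to\infty$.

For the second claim, write $F_S=\frac1n\sum_{i\in S}F_i$. Since $-F_S=F_{S^c}-F$, both functions $L\|\cdot\|^2\pm F_S$ are convex. Hence $F_S$ is $2L$-smooth, and $\Gamma\le2L\tau_{\max}$. Now apply Proposition 1 with their stepsize $\eta=\frac12\sqrt{n\Delta/(L\sigma^2\tau_{\max}T)}\le1/(64L\tau_{\max})$. ∎

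The need to bring workers together is not peculiar to $\mathcal M_m$ or to the protocol.

**Theorem 3.** *Let $0<\alpha\le1/2$, $\Lambda\ge C\alpha^{-3}L$ and $0<\epsilon\le cL\Delta$. Consider a deterministic algorithm that makes at most $K$ queries $(i,w)$, in any order, and immediately receives $F_i(w)$ and $\nabla F_i(w)$. Suppose that on every noiseless instance its output satisfies $\|\nabla F(\hat w)\|^2\le\epsilon$.*

*Then, on some instance, there are $\lfloor cL\Delta/\epsilon\rfloor$ disjoint balls of radius at most $C\alpha^{-3}\sqrt\epsilon/\Lambda$, each containing queries to more than $(1-\alpha)n$ workers. This holds however large $K$ is.*

Conversely, $O(L\Delta/\epsilon)$ meetings of all workers at this scale suffice. Queries anywhere within $\sqrt\epsilon/(4\Lambda)$ of a point determine its gradient to accuracy $\sqrt\epsilon/4$, which is enough for gradient descent.

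### 4.2 Comparisons with Prior Works

Table 1 lists rates on regular schedules. We write $S=\sqrt{L\Delta\sigma^2\tau/(nT)}$ and omit the truncation at $L\Delta$.

| Method | Rate | Status |
|---|---|---|
| Synchronous SGD | $S+L\Delta\tau/T$ | Known |
| DuDe-ASGD, earlier proof read with $\Lambda$ | $\sqrt{\Lambda/L}\,S+\Lambda\Delta\tau/T$ | Upper bound |
| DuDe-ASGD (Theorem 2) | $S+(\Lambda\Delta\sigma\tau/(\sqrt nT))^{2/3}+\Lambda\Delta\tau/T$ | Tight |
| DuDe-ASGD with momentum | $S+\Lambda\Delta\tau/T$ | Optimal in $\mathcal M_1$ |
| Best method in $\mathcal M_m$ (Theorem 1) | $S+L\Delta\tau/T+\min\{L\Delta/m,\Lambda\Delta\tau/T\}$ | Tight |

*Table 1: Dependence on global and local smoothness.*

**Other asynchronous algorithms.** The proof of Theorem 1(a) uses the protocol only through one property: any $\kappa$ consecutive models $w^t$, $t\ge2$, are evaluated by at most $n/2$ workers. It therefore covers semi-asynchronous DuDe-ASGD with $k\le n/2$ workers per update, taking $\kappa=\lfloor n/(2k)\rfloor$.

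It also covers Ringleader ASGD with a constant stepsize, with $t$ counting updates, because that method sends each new model to one worker. Ringleader ASGD thus needs $\Omega(\Lambda\Delta/\epsilon)$ rounds of $n$ updates in the worst case. Malenia SGD needs $O(L\Delta/\epsilon)$ rounds. The smoothness constant in the Ringleader guarantee therefore cannot be replaced by $L$.

**Wall-clock time.** Suppose worker $i$ needs $s_i$ seconds per gradient. Let $\bar s$ be the mean of these times and let $R=\sum_i1/s_i$, so that $\bar sR\ge n$. Counting arrivals in a window of length $2s_i$ gives $\tau_i\le2s_iR+n$, and hence $\bar\tau\le3\bar sR$. Moreover, $T$ iterations take at most $s_{\max}+(T+n)/R$ seconds. By Proposition 1, DuDe-ASGD reaches error $\epsilon$ in time
$$O\Big(s_{\max}+\frac{\bar s\Delta}{\epsilon}\Big(\Lambda+\frac{\Lambda\sigma}{\sqrt{n\epsilon}}+\frac{L\sigma^2}{n\epsilon}\Big)\Big).$$
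Its leading term is that of Malenia SGD. The bound for this algorithm recorded by Maranjyan and Richtárik (2025) has $s_{\max}\Lambda$ in place of $\bar sL$ in that term.

## 5 Conclusion

Averaging stale gradients cancels linear differences between workers at no cost. Differences in curvature must be paid for, either in iterations or in slowdowns, and Theorems 1 and 2 give the exact price on regular schedules. The hard instances behind the $\Lambda$-dependent terms are built from the schedule. The corresponding rates for random arrival orders, or for randomly perturbed query points, are not settled here.

## A Additional Related Works

**Lower bounds.** Chewi et al. (2023) use a resisting oracle that always reports the same slope. In Theorem 1 we distribute such an oracle over the workers, so that its cost depends on the number of meetings and not on the number of queries. The chain in Theorems 2 and 3 is due to Carmon et al. (2020), and smooth cutoffs on its tail appear in Arjevani et al. (2023). Drori and Shamir (2020) use noise in fresh directions against SGD. Glasgow et al. (2022) prove noise-induced bias bounds for local SGD. Tyurin (2026) shows that similarity assumptions do not remove the statistical cost of slow workers, which is a different obstruction from ours.

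**Upper bounds.** The virtual iterates in Proposition 1 follow the approach of Mania et al. (2017). The momentum error recursion is standard (Cutkosky and Mehta, 2020), and Cheng et al. (2024) use momentum against heterogeneity in federated learning. Mahran et al. (2026) obtain an upper bound of a similar three-term form for their method.

## B Proofs of Main Results

### B.1 Technical Lemmas

**Scaling.** We build instances in normalized units. Suppose $\hat F$ is $L_0$-smooth with gap $\Delta_0$, and each $\hat F_i$ is $\Lambda_0$-smooth. For $G>0$, put
$$\lambda=L_0G/L,\qquad F_i(w)=G\lambda\,\hat F_i(w/\lambda).\tag{2}$$
The smoothness constants become $L$ and $L\Lambda_0/L_0$, the gap becomes $L_0\Delta_0G^2/L$, and gradients are multiplied by $G$. A stepsize $\eta$ and a noise level $\sigma$ correspond to $L\eta/L_0$ and $\sigma/G$ in normalized units.

Call a function $h$ *$(A,r)$-tame* if $|h|\le A$, $\|\nabla h\|\le A/r$ and $\operatorname{Lip}(\nabla h)\le A/r^2$. The product of an $(A,r)$-tame and a $(B,r)$-tame function is $(4AB,r)$-tame.

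**Lemma 1.** *Let $r>0$ and $0<\alpha\le1/2$.*

*(i) For any subset $Q$ of a Euclidean space, there is a $(C,r)$-tame function with values in $[0,1]$ that equals $0$ on $Q$ and equals $1$ at distance at least $r$ from $Q$.*

*(ii) Given sets $Q_1,\dots,Q_n$, let $X$ consist of the points at distance less than $r$ from more than $(1-\alpha)n$ of them. There are $(C\alpha^{-3},r)$-tame functions $\chi_i$ such that $\chi_i=0$ on $Q_i$ and $\frac1n\sum_i\chi_i=1$ outside $X$.*

*Proof.* We use a special case of Wells's extension theorem (Wells, 1973; Azagra et al., 2018). If $E$ is closed and $|f(a)-f(a')|\le\frac M4\|a-a'\|^2$ on $E$, then $f$ has an $M$-smooth extension whose gradient vanishes on $E$.

For (i), prescribe $f=0$ on the closure of $Q$ and $f=1$ at distance at least $r$ from $Q$. Take $M=4/r^2$. Every point is within $r$ of the prescribed set, so $\|\nabla f\|\le4/r$. The function $\sin^2(\pi f/2)$ has the required properties.

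For (ii), let $\theta_i$ be given by (i) for $Q_i$, and let $\bar\theta$ be the mean of the $\theta_i$. Outside $X$ we have $\bar\theta\ge\alpha$. Fix a smooth function $h$ with $h,h',h''$ bounded and $h(s)=1/s$ for $s\ge1$. Then $h(\bar\theta/\alpha)$ is $(C\alpha^{-2},r)$-tame, and we take $\chi_i=\alpha^{-1}\theta_i\,h(\bar\theta/\alpha)$. ∎

Next, let $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$ and $\Psi(s)=0$ otherwise. Let $\Phi(s)=\sqrt e\int_{-\infty}^se^{-z^2/2}\,dz$. With the convention $x_0=1$, define
$$H(x)=\sum_{j=1}^N\big[\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j)\big].$$

**Lemma 2** (Carmon et al., 2020; Arjevani et al., 2023, Lemma 2)**.** *The function $H$ is $152$-smooth, $H(0)-\inf H\le12N$, and $\|\nabla H\|_\infty\le23$. If $x_N=0$, then $\|\nabla H(x)\|>1$.*

Put $\gamma(s)=\sqrt e\,(\Psi(s)+\Psi(-s))$, which vanishes for $|s|\le1/2$. For $0<r\le1/8$, define
$$M_j(x)=\gamma(x_{j-1})\,x_j\,\big[1-\|x_{\ge j}\|^2/r^2\big]_+^3 .$$
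These functions let us hide one link of the chain from a chosen worker.

**Lemma 3.** *Let $v_1,\dots,v_N$ be orthonormal, and write $x_j=\langle v_j,w\rangle$. Let $\chi_{ij}$ be $(A,r)$-tame, where $A\ge1$, and invariant under translations along $v_j,\dots,v_N$. Suppose that $\frac1n\sum_i\chi_{ij}\equiv1$, and set*
$$F_i(w)=H(x)+\sum_{j=1}^N(1-\chi_{ij}(w))M_j(x).$$
*Then $F(w)=H(x)$, each $F_i$ is $CA/r$-smooth, and $|\langle v_j,\nabla F_i\rangle|\le CA$. At every $w$ with $x_{\ge j}=0$,*
$$F_i(w)=F_i^{<j}(w),\qquad\nabla F_i(w)=\nabla F_i^{<j}(w)-\gamma(x_{j-1})\chi_{ij}(w)\,v_j,\tag{3}$$
*where*
$$F_i^{<j}(w)=H(x_{<j},0)+\sum_{k<j}(1-\chi_{ik}(w))M_k(x_{<j},0).$$
*The function $F_i^{<j}$ is invariant along $v_j,\dots,v_N$.*

*Proof.* The added terms average to zero. Since $M_j/r$ is $(C,r)$-tame, each added term is $CA/r$-smooth and has gradient norm at most $CA$. The $j$th term and its gradient vanish outside
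$$\{|x_{j-1}|>1/2,\ \|x_{\ge j}\|<r\}.$$
These sets are disjoint, so at most two terms contribute at any pair of points. This proves the bounds.

Suppose $x_{\ge j}=0$. Then $\partial_jH=-\gamma(x_{j-1})$, and $\partial_kH=0$ for $k>j$. Also $M_j=0$ and $\nabla M_j=\gamma(x_{j-1})e_j$. For $k>j$, the function $M_k$ vanishes nearby. For $k<j$, it is even in each of $x_j,\dots,x_N$, so those partial derivatives vanish. These facts give (3). ∎

### B.2 Proof of Proposition 1

For a random sequence $a=(a^t)$, define the norm $[a]=\big(\frac1T\sum_{t=1}^T\mathbb E\|a^t\|^2\big)^{1/2}$. Put $D^t=\nabla F(w^{t-1})$ and $V=L\eta\bar\tau\sigma^2/n$, so that $\mathcal E=[D]^2$. Write
$$g^t=D^t+b^t+z^t,$$
where $z^t$ is the average noise in the $G_i^t$ and $b^t$ is the error due to staleness. The noises of distinct samples are martingale differences in order of arrival, and hence are orthogonal. In particular, $[z]\le\sigma/\sqrt n$.

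Telescoping gives
$$b^t=\sum_{k=1}^{t-1}\frac1n\sum_{i:\,\tau_i(t)>k}\big(\nabla F_i(w^{t-k-1})-\nabla F_i(w^{t-k})\big).$$
Thus $\|b^t\|\le\eta\sum_k\Gamma_k\|d^{t-k}\|$, and Minkowski's inequality yields
$$[b]\le\Gamma\eta\,[d].\tag{4}$$

**Without momentum.** Here $d=g$. Since $\Gamma\eta\le1/4$, inequality (4) implies
$$[b]\le\tfrac13[D]+\tfrac43\Gamma\eta\sigma/\sqrt n.\tag{5}$$
Let $I=\{i:L\eta\tau_i\le1\}$, and let $\tilde z^t$ be the part of $z^t$ due to workers outside $I$. There are at most $L\eta n\bar\tau$ such workers, so $[\tilde z]^2\le V$.

Index the samples of workers in $I$ by $k$. Sample $k$ arrives at iteration $t_k$, has noise $\zeta_k$, and is used in $a_k$ of the first $T$ iterations. The numbers $t_k$ and $a_k$ are deterministic. Define
$$y^t=w^t-\frac\eta n\sum_{k:\,t_k\le t}\max\{t_k+a_k-1-t,\,0\}\,\zeta_k .$$
Then $y^0=0$ and $y^t=y^{t-1}-\eta(h^t+\nu^t)$, where
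$$h^t=D^t+b^t+\tilde z^t,\qquad \nu^t=\frac1n\sum_{k:\,t_k=t}a_k\zeta_k .$$
For worker $i$, the numbers $a_k$ are at most $\tau_i$ and sum to $T$. Hence $[\nu]^2\le\bar\tau\sigma^2/n$.

Put $\tilde D^t=\nabla F(y^{t-1})$. At most one sample per worker contributes to $y^t-w^t$, so
$$[\tilde D-D]^2\le\frac{\sigma^2}{n^2}\sum_{i\in I}(L\eta\tau_i)^2\le V.$$
We have $\mathbb E\langle\tilde D^t,\nu^t\rangle=0$ and $L\eta\le1/2$. Smoothness therefore gives
$$\begin{aligned}\mathbb EF(y^t)-\mathbb EF(y^{t-1})&\le-\eta\,\mathbb E\langle\tilde D^t,h^t\rangle+L\eta^2\,\mathbb E\big(\|h^t\|^2+\|\nu^t\|^2\big)\\&\le-\tfrac\eta2\mathbb E\|\tilde D^t\|^2+\tfrac\eta2\mathbb E\|\tilde D^t-h^t\|^2+L\eta^2\,\mathbb E\|\nu^t\|^2 .\end{aligned}$$
Summing over $t$ gives $[\tilde D]^2\le2\Delta/(\eta T)+2V+(2\sqrt V+[b])^2$. Consequently,
$$[D]\le\sqrt{2\Delta/(\eta T)}+5\sqrt V+[b].$$
Substituting (5) proves the first claim.

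**With momentum.** Put $e^t=d^t-D^t$. Summing the smoothness inequality along $(w^t)$ gives
$$[D]^2+\tfrac12[d]^2\le\frac{2\Delta}{\eta T}+[e]^2.\tag{6}$$
Unrolling (1), we obtain
$$e^t=-(1-\beta)^tD^1+\sum_{s=2}^t(1-\beta)^{t-s+1}(D^{s-1}-D^s)+\beta\sum_{s=1}^t(1-\beta)^{t-s}(b^s+z^s).$$
We bound each contribution in the norm $[\cdot]$.

- Since $\|D^1\|^2\le2L\Delta$, the first term contributes at most $\sqrt{2L\Delta/(\beta T)}=\sqrt{\Delta/(2\eta T)}$.
- The second term contributes at most $(L\eta/\beta)[d]=[d]/4$.
- By (4), the terms $b^s$ contribute at most $[d]/4$.
- The samples of worker $i$ enter the noise term with nonnegative weights that sum to at most $1/n$ and are each at most $\beta\tau_i/n$. The noise thus contributes at most $\sqrt{\beta\bar\tau\sigma^2/n}=2\sqrt V$.

Hence $[e]^2\le\frac12[d]^2+C(\Delta/(\eta T)+V)$. Substituting into (6) completes the proof. ∎

### B.3 Proof of Theorem 1

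**Part (a): construction.** Let $r=L/\Lambda$. We use the scaling (2), with an absolute constant $L_0$ and a value of $G$ specified below. Run the method with every delivered gradient equal to $-Ge_1$. Its normalized iterates are $(u^t,0)$, where $0=u^0\le\dots\le u^T$. The first coordinates of worker $i$'s queries lie in
$$Q_i=\{u^0,u^1\}\cup\{u^t:t\ge2,\ j_t=i\}.$$

Let $X$ and $\chi_i$ be given by Lemma 1(ii) with $\alpha=1/2$. Let $\varphi$ be given by Lemma 1(i) for the set $X$ and radius $1$. Then $\varphi\cdot\frac1n\sum_i\chi_i=\varphi$ everywhere. Define
$$F_i(u,y)=-u+\int_0^u\varphi\chi_i+\varphi(u)\sin y+\varphi(u)(\chi_i(u)-1)\,r\sin(y/r).$$
The average is
$$F(u,y)=-\int_0^u(1-\varphi)+\varphi(u)\sin y.$$
By tameness, $F$ is $L_0$-smooth and each $F_i$ is $L_0/r$-smooth, for an absolute constant $L_0$. All local gradients have norm at most $C$. On the line $y=0$,
$$\nabla F_i=(\varphi\chi_i-1,\ \varphi\chi_i),\qquad\nabla F=(\varphi-1,\ \varphi).$$
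Thus $\nabla F_i=(-1,0)$ at every query of worker $i$. By induction, the method produces the same iterates on this instance. However, $\|\nabla F(u,0)\|^2\ge1/2$ for every $u$.

**Part (a): the initial gap.** Let $a_1<\dots<a_P$ be a maximal $4$-separated subset of the bounded set $X$. The function $1-\varphi$ vanishes outside $\bigcup_k(a_k-5,a_k+5)$. Therefore
$$F(0)-\inf F\le10P+1.$$

The sets $J_k=\{t:|u^t-a_k|<r\}$ are disjoint intervals of integers. Discard those containing $0$ or $1$, of which there are at most two. Each remaining interval involves more than $n/2$ workers, so it has at least $\kappa+1$ elements. This gives $P\le2+T/\kappa$.

Each remaining interval also contains a time $s_k$ with $u^{s_k}-u^{s_k-1}<\ell$, where $\ell=2r/\kappa$. Between consecutive times $s_k$ and $s_{k+1}$, the model advances by at least $2$. There are two cases.

- Some step between them has length at least $2\ell$. By the definition of $\mathcal M_m$, this happens for at most $m$ pairs.
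- All steps between them are shorter than $2\ell$. Then $s_{k+1}-s_k\ge1/\ell$, which happens for at most $\ell T$ pairs.

Combining the two counts gives
$$P\le P_*:=3+\min\{T/\kappa,\ m+2rT/\kappa\}.$$
The number $P_*$ does not depend on $G$, so we may choose $G^2=L\Delta/(L_0(10P_*+1))$. The scaled instance satisfies Assumptions 1–3. Every iterate has squared gradient norm at least $G^2/2$, which proves (a).

**Part (b): lower bound.** On $\mathcal S_q$, we may take $\kappa=q(\lfloor n/2\rfloor-1)\ge\tau/4$. Part (a) then gives every term except the square root, and it settles the case $T<\tau$.

For the remaining term we use Arjevani et al. (2023, Theorem 3). For any randomized algorithm using $K$ stochastic gradients of variance at most $\sigma^2$, there are an $L$-smooth function $f$ with gap at most $\Delta$ and an unbiased oracle for which the output satisfies
$$\mathbb E\|\nabla f(\hat w)\|^2\gtrsim\min\{L\Delta,\sqrt{L\Delta\sigma^2/K}\}.$$
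Give $f$ to the cyclic workers, and give the zero function to the remaining worker if there is one. Then $F$ equals $f$ or $(1-1/n)f$. For $T\ge\tau$, the method receives at most $n+T/q\le2nT/\tau$ gradients of $f$. Apply the cited bound to a uniformly random iterate.

**Part (b): upper bound.** Staying at $0$ gives $\mathcal E\le2L\Delta$. The momentum method with
$$\eta=\min\Big\{\frac1{8\Lambda\tau},\sqrt{\frac{n\Delta}{L\sigma^2\tau T}}\Big\}$$
belongs to $\mathcal M_1$. By Proposition 1, its error is $O(S+\Lambda\Delta\tau/T)$, with $S$ as in Table 1.

It remains to attain $O(S+L\Delta\tau/T+L\Delta/m)$. Put
$$k=\Big\lfloor\min\Big\{m,\ \frac T{8\tau},\ \sqrt{\frac{L\Delta nT}{\sigma^2\tau}}\Big\}\Big\rfloor .$$
If $k=0$, staying at $0$ suffices. Otherwise, split the iterations into $k$ stages whose lengths differ by at most one, and update the model only at the end of each stage.

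After the first $2\tau$ iterations of a stage, all delivered gradients were computed at its frozen model. Each worker reports at least once in any $2\tau$ iterations, so it supplies $\Omega(T/(k\tau))$ such gradients. Average them within each worker and then across workers. The resulting estimator is unbiased and has variance $O(k\tau\sigma^2/(nT))$. With stepsize $1/L$, the smoothness inequality gives
$$\mathcal E\lesssim\frac{L\Delta}k+\frac{k\tau\sigma^2}{nT}\lesssim S+\frac{L\Delta\tau}T+\frac{L\Delta}m .$$
This method makes at most $m$ nonzero steps, so it belongs to $\mathcal M_m$. ∎

### B.4 Proof of Theorem 2

For the upper bound, take either $\eta=0$ or, in Proposition 1,
$$\eta=\min\Big\{\frac1{8\Lambda\tau},\ \sqrt{\frac{n\Delta}{L\sigma^2\tau T}},\ \Big(\frac{n\Delta}{\Lambda^2\tau^2\sigma^2T}\Big)^{1/3}\Big\}.$$

Theorem 1(b) with $m=1$ supplies the first and third terms of the lower bound. If $\Lambda\le CL$, these dominate the middle term, because
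$$\Big(\frac{L\Delta\sigma\tau}{\sqrt nT}\Big)^{2/3}=S^{2/3}\Big(\frac{L\Delta\tau}T\Big)^{1/3}.$$
We may therefore assume that $\sigma>0$ and $r:=C_1L/\Lambda\le1/8$, where $C_1$ is a sufficiently large absolute constant.

Use the scaling (2) with $L_0=152$, and let $\eta_t$ now denote the normalized stepsizes. Put
$$\hat\sigma=\sigma/G,\qquad\eta_*=\frac{100r}{q\hat\sigma\sqrt n}.$$
Let $T_1$ be the last $t\le T$ with $\eta_t\ge\eta_*$, or let $T_1=1$ if there is none.

**Step 1: noise separates the workers.** Write $w=(x,u)$, with $x\in\mathbb R^N$ and $u\in\mathbb R^{(n+T)^2}$. Each cyclic worker adds to its gradient a uniformly random signed coordinate vector of length $\hat\sigma$ in the $u$-space. The other worker, if there is one, is noiseless. Call a realization *good* if all samples use distinct coordinates. By a union bound, this has probability at least $1/2$.

Let $\tilde u^t$ be the iterates of DuDe-ASGD driven by this noise alone. Let $Q_i$ contain the values of $\tilde u^t$ over all good realizations and all $2\le t\le T_1$ with $j_t=i$. We claim that no open ball of radius $r$ meets more than $n/2$ of these sets.

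Suppose some ball does. It then contains points belonging to at least $(n-1)/2$ cyclic workers. Two of these points, possibly from different realizations, have times $1+k_1q$ and $1+k_2q$ with $k_2-k_1\ge(n-3)/2$.

Let $n'$ be the number of cyclic workers, and let $h=\lfloor n/8\rfloor\ge n/16$. The earlier point has at most $n'+k_1$ nonzero coordinates. By the later time, $n'+k_2$ noisy samples have arrived. Each has been used at least $hq$ times, except possibly the last $h$ samples and the initial samples of workers $1,\dots,h-1$. A sample used $hq$ times produces a coordinate of magnitude at least $hq\eta_*\hat\sigma/n$.

The later point therefore has at least $k_2-k_1-2h+1\ge n/8$ coordinates of this magnitude where the earlier point vanishes. The distance between the two points is at least
$$\frac{q\eta_*\hat\sigma}{16}\sqrt{\frac n8}>2r.$$
This contradiction proves the claim.

**Step 2: large steps make no progress.** Apply Lemma 1(ii) to the sets $Q_i$ with $\alpha=1/2$. By Step 1, $X$ is empty. Use Lemma 3 with $v_j=e_j$, $\chi_{i3}(w)=\chi_i(u)$, and $\chi_{ij}=1$ for $j\ne3$. For $C_1$ large enough, the scaled local functions are $\Lambda$-smooth.

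Fix a good realization. We show by induction that
$$x^t_{\ge3}=0\quad\text{and}\quad u^t=\tilde u^t\qquad\text{for all }t\le T_1.$$
By (3), the exact gradient at such a point is a vector in the first two coordinates minus $\gamma(x_2^t)\chi_i(u^t)e_3$. For $t\le1$, this last term vanishes because $x_2^t=0$. For $2\le t\le T_1$, the querying worker is $i=j_t$, and the term vanishes because $u^t\in Q_i$. This completes the induction.

**Step 3: small steps are too slow.** Let $B$ be the absolute constant that bounds the $x$-partial derivatives in Lemma 3. Set $N=4+\lfloor2B\eta_*T\rfloor$. Put $t_2=T_1$. For $j\ge3$, let $t_j$ be the first time at which $|x_j^t|>1/2$, or $\infty$ if there is none.

For $j\ge2$, we have $x^t_{\ge j+1}=0$ whenever $t\le t_j$. For $j=2$ this is Step 2, and for $j\ge3$ it follows from (3) by induction on $t$. After time $T_1$, each iteration changes any $x$-coordinate by at most $B\eta_*$. Hence $t_j\ge t_{j-1}+1/(2B\eta_*)$, and so $t_{N-1}>T$. It follows that $x_N^t=0$ for all $t\le T$. By Lemma 2, the scaled instance has $\mathcal E\ge G^2/2$.

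The scaled gap is at most
$$\frac{1824NG^2}{L}\lesssim\frac{G^2}L+\frac{G^3\sqrt n\,T}{\Lambda\sigma\tau}.$$
This is at most $\Delta$ for $G^2=c\min\{L\Delta,(\Lambda\Delta\sigma\tau/(\sqrt nT))^{2/3}\}$, which gives the middle term. ∎

### B.5 Proof of Theorem 3

Use the scaling (2) with $G=\sqrt\epsilon$ and $L_0=152$. Put
$$N=\Big\lfloor\frac{L\Delta}{1824\epsilon}\Big\rfloor,\qquad r=\frac{C_1L}{\alpha^3\Lambda}\le\frac18,\qquad p=K+N+1,$$
where $C_1$ is a sufficiently large absolute constant. We build the instance of Lemma 3 adaptively, in stages $j=1,\dots,N$. When stage $j$ begins, $v_k$ and $\chi_{ik}$ have been fixed for $k<j$. The functions $F_i^{<j}$ are therefore known.

Call a query in stage $j$ *live* if $|x_{j-1}|>1/2$. Call an open ball of radius $r$ a *meeting* if it contains live queries of this stage to more than $(1-\alpha)n$ workers. Until a query creates a meeting, answer each query with the value and gradient of $F_i^{<j}$.

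When a query creates a meeting, close the stage as follows.

1. Let $E_j$ be the span of $v_1,\dots,v_{j-1}$ and all query points so far, including the current one. Choose a unit vector $v_j\perp E_j$.
2. Let $Q_i$ consist of worker $i$'s live queries in this stage, excluding the current query. These sets have no meeting, so Lemma 1(ii) applies in $E_j$ with $X$ empty. Define $\chi_{ij}$ by composing the resulting functions with the orthogonal projection onto $E_j$.
3. Answer the current query by (3).

After stage $N$ the instance is fixed, and further queries are answered truthfully.

If the algorithm halts during a stage $j\le N$, add its output to $E_j$ and perform steps 1 and 2 using all live queries of the stage. Then choose the remaining orthonormal vectors $v_k$ orthogonal to $E_j$, and set the remaining $\chi_{ik}$ equal to $1$.

In both cases $v_j,\dots,v_N\perp E_j$ for every stage $j$ that was reached, so the hypotheses of Lemma 3 hold. The scaled instance satisfies Assumptions 1 and 2.

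The answers are consistent with this instance. Every query in stage $j$ has $x_{\ge j}=0$. Unless it closed the stage, it also has $\gamma(x_{j-1})\chi_{ij}(w)=0$: the second factor vanishes if the query is live, and the first vanishes otherwise. By (3), all answers were correct.

If the algorithm halted before stage $N$ closed, its output has $x_N=0$. Lemma 2 then gives $\|\nabla F(\hat w)\|^2>\epsilon$, contrary to the hypothesis. Hence all $N$ stages close with a meeting.

For $j<k$, the meeting of stage $j$ contains a point with $x_{k-1}=0$. The meeting of stage $k$ contains a point with $|x_{k-1}|>1/2\ge4r$. The two balls are therefore disjoint. After scaling, each has radius $r\lambda=152C_1\alpha^{-3}\sqrt\epsilon/\Lambda$. ∎
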